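# Gradient Flows in Abstract Metric Spaces: Sharp Contraction and a Hilbertian Model for the Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two solutions of the same Evolution Variational Inequality $\mathrm{EVI}_\lambda$ in a metric space produce two real functions of time, their energies. For initial data of finite slope, we determine which pairs of functions arise and compute the least initial distance compatible with a given pair. The answer is the same as in Hilbert spaces: every $\lambda$-gradient flow is sent into the flow of an obstacle problem in $L^2$ by an explicit 1-Lipschitz map, which preserves the slope and, up to a constant, the energy. The key step is an optimal, dimension-free remainder in the $\lambda$-contraction estimate.

For $\lambda=0$ and data of finite slope, the dissipation is consequently a Lipschitz function of the initial datum, with values in $L^1(0,\infty)$. Along Minimizing Movements it converges with order $1/2$ on bounded intervals, and with order $1$ on $(0,\infty)$ if the scheme satisfies the discrete EVI. On $\mathrm{RCD}(0,\infty)$ spaces we obtain a refinement of the HWI inequality.

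## 1 Introduction

Muratori and Savaré [M, MS1] derive two kinds of properties from the EVI. Some compare two solutions, such as the contraction estimate
$$e^{\lambda t}\mathsf d(u_t,v_t)\le \mathsf d(u_0,v_0).\tag{1.1}$$
Others concern the energy of one solution, such as the semi-convexity of $\phi(u_t)$ and the monotonicity of $e^{\lambda t}|\partial\phi|(u_t)$. Their stability theory [M, MS2] ties the two kinds together qualitatively, by relating convergence of the flows to convergence of energies and slopes. We look for the exact quantitative link.

> **The question.** Suppose that we observe only the energies $\phi(u_t)$ and $\phi(v_t)$ of two solutions, knowing neither the space nor the functional. Which pairs can we observe, and how far apart must $u_0$ and $v_0$ be?

The answer involves the functional $\mathsf D:=|\partial\phi|^2-2\lambda\phi$, which is nonincreasing along solutions, and the time $T_u(r)$ that $u$ spends in $\{\mathsf D>r\}$. For $\lambda=0$ our basic estimate is
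$$\mathsf d^2(u_t,v_t)+\int_0^\infty\big|T_u(r)\wedge t-T_v(r)\wedge t\big|^2\,dr\le \mathsf d^2(u_0,v_0).\tag{1.2}$$
If both initial slopes are at most $L$, it gives
$$\int_0^\infty\Big||\partial\phi|^2(u_t)-|\partial\phi|^2(v_t)\Big|\,dt\le L\,\mathsf d(u_0,v_0).\tag{1.3}$$
Thus $L\,\mathsf d(u_0,v_0)$ bounds the *total variation* of $\phi(u_t)-\phi(v_t)$. Estimate (1.1) bounds its supremum, from which interpolation gives only $\frac12$-Hölder dependence of the dissipation. We have not found (1.2) or (1.3) in the literature, even for convex functions on $\mathbb R^n$.

**Earlier work.** Remainders in (1.1) are known under an upper dimension bound $N$, by Bolley, Gentil, Guillin and Kuwada [BGGK]. They are of order $1/N$ and disappear for a general EVI flow. Comparing solutions at different times is an established idea: Erbar, Kuwada and Sturm [EKS] use proportional times, and Sturm [S, Appendix 2] parametrizes solutions by their energy. We synchronize the values of $\mathsf D$ instead, within the doubling of variables of [AGS, Chapter 4].

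Known error estimates for the *positions* of Minimizing Movements have order $1/2$ in general [MS1], and order $1$ under the discrete EVI [NSV, AGS]. We reach the same orders for the *slopes*.

**Plan of the paper and main results.** Sections 2 and 3 contain preliminaries and the Hilbertian model. Section 4 proves (1.2) for every $\lambda\in\mathbb R$, together with its optimality. Section 5 answers the question (Theorem 5.1). No compactness, length or curvature assumption on the space is needed. Sections 6 and 7 treat time discretization and uniformly small perturbations of $\phi$, for $\lambda=0$. Section 8 concerns the heat flow.

## 2 Some preliminaries: EVI and energy curves

Let $(X,\mathsf d)$ be a complete metric space, let $\phi:X\to(-\infty,+\infty]$ be proper and l.s.c. with metric slope $|\partial\phi|$, and let $\lambda\in\mathbb R$. Put $\mathsf E(t):=\int_0^te^{\lambda a}da$.

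A *solution* of $\mathrm{EVI}_\lambda(X,\mathsf d,\phi)$ is a continuous curve $u:[0,\infty)\to X$, with $u_t\in\mathrm{Dom}(\phi)$ for $t>0$, such that
$$\frac12\frac{d^+}{dt}\mathsf d^2(u_t,y)+\frac\lambda2\mathsf d^2(u_t,y)\le\phi(y)-\phi(u_t)\qquad\forall t>0,\ y\in\mathrm{Dom}(\phi).$$
If a solution $\mathsf S_tx$ starts from every $x\in\overline{\mathrm{Dom}(\phi)}$, then $\mathsf S$ is the *$\lambda$-gradient flow* of $\phi$.

**Theorem 2.1** ([MS1, Theorem 3.5]). *Let $u,v$ be solutions.*

- *The maps $\phi(u_t)$, $e^{\lambda t}|\partial\phi|(u_t)$ and $e^{\lambda t}\mathsf d(u_t,v_t)$ are nonincreasing and right continuous on $[0,\infty)$, and finite for $t>0$.*
- *Both $u$ and $\phi\circ u$ are locally Lipschitz on $(0,\infty)$. The right metric speed of $u$ is $|\partial\phi|(u_t)$, and the right derivative of $\phi(u_t)$ is $-|\partial\phi|^2(u_t)$.*
- *For $t>0$ and $y\in X$,*
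$$\phi(u_t)-\phi(y)\le|\partial\phi|(u_t)\,\mathsf d(u_t,y)-\tfrac\lambda2\mathsf d^2(u_t,y).\tag{2.1}$$

By right continuity, (2.1) also holds at $t=0$ if $|\partial\phi|(u_0)<\infty$.

**Definition 2.2.** A *$\lambda$-energy curve* is a nonincreasing, locally Lipschitz function $f:(0,\infty)\to\mathbb R$ with a right derivative $-I_f$ such that $e^{2\lambda t}I_f(t)$ is nonincreasing. It is *regular* if $I_f(0+)<\infty$. We set
$$D_f:=I_f-2\lambda f,\qquad T_f(r):=\big|\{t>0:D_f(t)>r\}\big|,\qquad s_f:=\lim_{t\to\infty}e^{\lambda t}\sqrt{I_f(t)}.$$

The energy $f(t)=\phi(u_t)$ of a solution is a $\lambda$-energy curve, with $D_f(t)=\mathsf D(u_t)$. It is regular exactly when $|\partial\phi|(u_0)<\infty$.

Since $(e^{2\lambda t}I_f)'=e^{2\lambda t}D_f'$ in the sense of distributions, $D_f$ is nonincreasing. Hence $T_f:\mathbb R\to[0,\infty]$ is its generalized inverse, and
$$T_{f(t+\cdot)}=(T_f-t)_+.\tag{2.2}$$

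For two $\lambda$-energy curves we define the *remainder*
$$\mathcal R_t(f,g):=\int_{\mathbb R}\big|\mathsf E(T_f(r)\wedge t)-\mathsf E(T_g(r)\wedge t)\big|^2dr .$$
The integrand is nondecreasing in $t$, and we write $\mathcal R_\infty:=\lim_{t\to\infty}\mathcal R_t$.

If $\Theta:\mathbb R\to\mathbb R$ is locally absolutely continuous with $\Theta'\in L^2(\mathbb R)$, then
$$|\Theta(D_f(a))-\Theta(D_g(a))|\le\int_{\mathbb R}|\Theta'(r)|\,\big|\mathbf 1_{D_f(a)>r}-\mathbf 1_{D_g(a)>r}\big|\,dr .$$
Fubini's theorem and the Cauchy–Schwarz inequality therefore give
$$\int_0^te^{\lambda a}\big|\Theta(D_f(a))-\Theta(D_g(a))\big|\,da\le\|\Theta'\|_{L^2}\,\mathcal R_t(f,g)^{1/2}.\tag{2.3}$$
For $\lambda=0$, the choice $\Theta(r)=r_+\wedge L^2$ yields
$$\int_0^t\big|I_f\wedge L^2-I_g\wedge L^2\big|\,da\le L\,\mathcal R_t(f,g)^{1/2}.\tag{2.4}$$

## 3 A model example: an obstacle problem in $L^2$

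On $H:=L^2(\mathbb R)\times\mathbb R$ consider
$$\Phi(w,z):=\int_{\kappa^2}^\infty w\,dr+\kappa z+\frac\lambda2\|(w,z)\|_H^2\qquad\text{if }w\ge\underline w\text{ a.e.},$$
with $\Phi:=+\infty$ otherwise. We use two choices of $\kappa$ and of the obstacle $\underline w$.

- **The standard model** ($\lambda\in\mathbb R$). Here $\kappa=0$. The obstacle is $\underline w=0$ if $\lambda\ge0$, and $\underline w=\lambda^{-1}\mathbf 1_{r<0}$ if $\lambda<0$.
- **The model based at a regular $0$-energy curve $f_o$** ($\lambda=0$). Here $\kappa=s_{f_o}$. The obstacle is $-T_{f_o}$ on $(\kappa^2,\infty)$ and $0$ elsewhere. For constant $f_o$ this is the standard model.

In both cases $\underline w\le0$, and $\underline w$ vanishes for large $r$. So $\Phi$ is proper, $\lambda$-convex and, by Fatou's lemma, l.s.c. As for every integral functional, its gradient flow [B] acts separately at each $r$. Solving the scalar problems gives, for $w\ge\underline w$,
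$$\Sigma_t(w,z)=\Big(\max\big\{e^{-\lambda t}\big(w-\mathsf E(t)\mathbf 1_{r>\kappa^2}\big),\,\underline w\big\},\ e^{-\lambda t}z-\kappa t\Big).\tag{3.1}$$
In the standard model with $\lambda=0$, this is the soft thresholding $w\mapsto(w-t)_+$ on $r>0$.

**Example 3.1.** In the standard model let $w=\mathsf E(T)\mathbf 1_{r>0}$, where $T:(0,\infty)\to[0,\infty)$ is bounded, nonincreasing and zero for large $r$. Let $z\in\mathbb R$ and $(w_a,z_a)=\Sigma_a(w,z)$. The squared speed of this solution is
$$\int_{\{w_a>0\}}(1+\lambda w_a)^2dr+\lambda^2z_a^2=|\{w_a>0\}|+2\lambda\Phi(w_a,z_a).$$
Its energy $f$ therefore satisfies $D_f(a)=|\{r>0:T(r)>a\}|$. Hence $T_f=T$ a.e. on $(0,\infty)$, and $T_f=\infty$ on $(-\infty,0)$.

## 4 Contraction with a sharp remainder

**Theorem 4.1.** *Let $\lambda\in\mathbb R$, and let $u,v$ be solutions of $\mathrm{EVI}_\lambda(X,\mathsf d,\phi)$ with energies $f,g$. Then*
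$$e^{2\lambda t}\mathsf d^2(u_t,v_t)+\mathcal R_t(f,g)\le\mathsf d^2(u_0,v_0)\qquad\forall t>0.\tag{4.1}$$
*The remainder is optimal in the following sense. Fix $t>0$, $\delta\ge0$, and bounded, nonincreasing, right-continuous functions $D_1,D_2:(0,t)\to[0,\infty)$. Then equality holds in (4.1) for two solutions of the standard model with $\mathsf D(u_a)=D_1(a)$ and $\mathsf D(v_a)=D_2(a)$ on $(0,t)$, and with $\|u_t-v_t\|=\delta$.*

The sign condition on $D_i$ is no restriction. It is automatic for $\lambda=0$, and otherwise it can be arranged by adding a constant to the functional.

We isolate the real-variable part of the proof, with error terms for later use.

**Lemma 4.2.** *Let $f,g$ be regular $\lambda$-energy curves, let $Q:[0,t]^2\to\mathbb R$ be Lipschitz, and let $\alpha,\beta\in L^1(0,t)$. Assume that*
$$\partial_aQ(a,b)\le2e^{\lambda(a+b)}\big(g(b)-f(a)\big)+\alpha(a)\quad\text{for every $b$ and a.e. $a$},$$
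$$\partial_bQ(a,b)\le2e^{\lambda(a+b)}\big(f(a)-g(b)\big)+\beta(b)\quad\text{for every $a$ and a.e. $b$}.$$
*Then*
$$Q(t,t)+\mathcal R_t(f,g)\le Q(0,0)+\int_0^t(\alpha+\beta)\,da.$$

*Proof.* Put $G=G(a,b):=\mathsf E(a)-\mathsf E(b)$ and
$$\Psi(a,b,r):=Q(a,b)+2G\,\big(e^{\lambda a}f(a)-e^{\lambda b}g(b)\big)+rG^2 .$$
Write $p=e^{\lambda a}$ and $q=e^{\lambda b}$, so that $p-q=\lambda G$. Then
$$\begin{aligned}\partial_a\Psi&\le\alpha+2pq(g-f)+2p(pf-qg)+2pG(f'+\lambda f)+2prG\\&=\alpha+2pG\,\big(r-D_f(a)\big).\end{aligned}\tag{4.2}$$
By symmetry,
$$\partial_b\Psi\le\beta-2qG\,\big(r-D_g(b)\big).\tag{4.3}$$
Also $\partial_r\Psi=G^2$. We follow a staircase along which $D_f(a)$ and $D_g(b)$ stay close to $r$.

Choose $M$ with $|D_f|,|D_g|<M$ on $(0,t]$. For $N\in\mathbb N$ and $0\le k\le N$ set
$$h=2M/N,\qquad r_k=M-kh,\qquad a_k=T_f(r_k)\wedge t,\qquad b_k=T_g(r_k)\wedge t.$$
Both $a_k$ and $b_k$ are nondecreasing in $k$ and run from $0$ to $t$. Moreover $|D_f-r_k|\le h$ on $(a_{k-1},a_k)$, and $|D_g-r_k|\le h$ on $(b_{k-1},b_k)$.

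Pass from $(a_{k-1},b_{k-1},r_{k-1})$ to $(a_k,b_k,r_k)$ by changing first $r$, then $a$, then $b$. Since $|G|\le\mathsf E(t)$, inequalities (4.2) and (4.3) bound the increment of $\Psi$ by
$$-hG^2(a_{k-1},b_{k-1})+\int_{a_{k-1}}^{a_k}\big(\alpha+2h\mathsf E(t)e^{\lambda a}\big)da+\int_{b_{k-1}}^{b_k}\big(\beta+2h\mathsf E(t)e^{\lambda b}\big)db .$$
Sum over $k$. As $\Psi=Q$ when $a=b$, we obtain
$$Q(t,t)+h\sum_{k=0}^{N-1}G^2(a_k,b_k)\le Q(0,0)+\int_0^t(\alpha+\beta)\,da+4h\,\mathsf E(t)^2 .$$
The integrand of $\mathcal R_t$ vanishes outside $[-M,M]$. It is Riemann integrable, being the squared difference of two bounded monotone functions. So the Riemann sum on the left tends to $\mathcal R_t(f,g)$ as $N\to\infty$. ∎

*Proof of Theorem 4.1.* Fix $0<\sigma<t$. By Theorem 2.1 and the EVI, the function
$$Q(a,b)=e^{\lambda(a+b)}\mathsf d^2(u_{\sigma+a},v_{\sigma+b})$$
satisfies the hypotheses of Lemma 4.2 on $[0,t-\sigma]^2$, with the curves $f(\sigma+\cdot)$, $g(\sigma+\cdot)$ and with $\alpha=\beta=0$. Let $\sigma\downarrow0$. Then (2.2) and Fatou's lemma give (4.1).

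For optimality, use Example 3.1 with
$$T_i(r)=|\{a\in(0,t):D_i(a)>r\}|,\qquad z_1=0,\qquad z_2=e^{\lambda t}\delta.$$
The two solutions have the prescribed values of $\mathsf D$. Their $w$-components vanish at time $t$, so their distance at that time is $\delta$. Their squared initial distance is $\|w_1-w_2\|^2+e^{2\lambda t}\delta^2$, and $\|w_1-w_2\|^2=\mathcal R_t$. ∎

**Corollary 4.3** (Lipschitz dependence of the dissipation). *For $u,v$ as above and every locally absolutely continuous $\Theta$ with $\Theta'\in L^2(\mathbb R)$,*
$$\int_0^\infty e^{\lambda t}\big|\Theta(\mathsf D(u_t))-\Theta(\mathsf D(v_t))\big|\,dt\le\|\Theta'\|_{L^2}\,\mathsf d(u_0,v_0).\tag{4.4}$$
*If $\lambda=0$ and both initial slopes are at most $L\in(0,\infty)$, then for every $p>1$*
$$\int_0^\infty\Big||\partial\phi|^p(u_t)-|\partial\phi|^p(v_t)\Big|\,dt\le\frac{p}{2\sqrt{p-1}}\,L^{p-1}\,\mathsf d(u_0,v_0).\tag{4.5}$$
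*The constant in (4.5) is optimal. For $p=1$ no constant depending only on $L$ works.*

*Proof.* Inequality (4.4) follows from (2.3) and (4.1). The choice $\Theta(r)=(r_+\wedge L^2)^{p/2}$ gives (4.5).

For optimality, keep this $\Theta$ and allow $p\ge1$. Given $k\in C_c^1(0,L^2)$, set $T_2=C(L^2-r)_+$ and $T_1=T_2+k$. For large $C$ both are nonnegative and nonincreasing. The solutions of Example 3.1 with $z=0$ have initial slope $L$ and initial distance $\|k\|_{L^2}$. Their energies satisfy
$$\int_0^\infty\big(\Theta(I_f)-\Theta(I_g)\big)dt=\int\Theta'k\,dr .$$
Thus every admissible constant is at least $\|\Theta'\|_{L^2(0,L^2)}$, which is infinite for $p=1$. ∎

**Some related remarks.**

- Equality in (1.1) forces $\mathsf D(u_a)=\mathsf D(v_a)$ for all $a\in(0,t)$.
- Contractivity alone does not imply (1.3). For a rotation of the plane, the squared speeds of two orbits may differ by a nonzero constant.
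- For $Q=e^{\lambda(a+b)}\mathsf d^2(u_a,v_b)$, the quantity $\frac12\Psi(t,0,\mathsf D(u_t))$ is the left-hand side of the a priori estimate in [M, MS1]. So $\Psi$ extends that expression to a moving observer.
- For $\lambda=0$, the map $T_f$ pushes Lebesgue measure on $\{0<T_f<\infty\}$ forward to $f''$. Thus $\mathcal R_\infty$ is the quadratic cost of a monotone transport from $f''$ to $g''$, with a reservoir of mass at $t=0$. For one-homogeneous functionals, $t^2f''$ appears as a nonlinear power spectrum in [BGMEC].

## 5 The main comparison result

Suppose that $\lambda=0$ and $\mathcal R_\infty(f,g)<\infty$. Then $s_f=s_g$, since otherwise exactly one of $T_f,T_g$ would be infinite on an interval. Moreover $f-g$ has a finite limit at infinity, by (2.4) with $L^2=\max\{I_f(1),I_g(1)\}$.

We call two $\lambda$-energy curves *compatible* in the following cases, where limits are taken as $t\to\infty$. The last column defines a number $\zeta$.

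| Case | Condition | $\zeta$ |
|---|---|---|
| $\lambda<0$ | none | $(s_f-s_g)/\lambda$ |
| $\lambda>0$ | $f-g\to0$ | $(s_f-s_g)/\lambda$ |
| $\lambda=0$, $s_f>0$ | $\mathcal R_\infty(f,g)<\infty$ | $\lim(f-g)/s_f$ |
| $\lambda=0$, $s_f=0$ | $\mathcal R_\infty(f,g)<\infty$ and $f-g\to0$ | $0$ |

For compatible curves we set
$$\Delta_\lambda(f,g):=\big(\mathcal R_\infty(f,g)+\zeta^2\big)^{1/2}.$$

**Theorem 5.1.** *Let $\lambda\in\mathbb R$.*

1. ***Lower bound.*** *The energies $f,g$ of any two solutions $u,v$ of $\mathrm{EVI}_\lambda(X,\mathsf d,\phi)$ are compatible, and*
$$\Delta_\lambda(f,g)\le\mathsf d(u_0,v_0).$$
2. ***Realization.*** *Any two compatible regular $\lambda$-energy curves $f,g$ are, up to a common additive constant, the energies of two solutions of a model of Section 3 whose initial distance is $\Delta_\lambda(f,g)$.*
3. ***Hilbertian model.*** *If $\phi$ has a $\lambda$-gradient flow $\mathsf S$, there are a model $(H,\Phi,\Sigma)$ of Section 3, a constant $c$ and a 1-Lipschitz map $\Pi:\overline{\mathrm{Dom}(\phi)}\to H$ such that*
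$$\Pi\circ\mathsf S_t=\Sigma_t\circ\Pi,\qquad\Phi\circ\Pi=\phi-c,\qquad|\partial\Phi|\circ\Pi=|\partial\phi|.$$
*If $\lambda\ne0$, or if $\phi$ has a minimizer, one can use the standard model, which depends on $\lambda$ only.*

By part 3, any bound on energies and slopes by a nondecreasing function of mutual distances holds for all $\lambda$-gradient flows as soon as it holds in Hilbert spaces.

### Encoding an energy curve as a point of $H$

If $\lambda>0$, then $0\le f(t)-f(\infty)=\int_t^\infty I_f\le I_f(t)/(2\lambda)$. In this case we normalize $f(\infty)=0$. Then $0\le D_f\le I_f\to0$, so $T_f$ is finite for $r>0$ and infinite for $r<0$.

For $\lambda\ne0$ we use the standard model and set
$$w_f(r):=\begin{cases}\displaystyle\int_0^{T_f(r)}e^{\lambda t}dt,&r>0,\\[2mm]\displaystyle-\int_{T_f(r)}^\infty e^{\lambda t}dt,&r<0,\end{cases}\qquad z_f:=\frac{s_f}{|\lambda|}.$$
The second integral is $0$ when $T_f(r)=\infty$.

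For $\lambda=0$ we fix a regular curve $f_o$ with $f_o(0+)=0$, use the model based at $f_o$, and consider curves $f$ compatible with $f_o$. We set $w_f:=T_f-T_{f_o}$ on $(\kappa^2,\infty)$ and $w_f:=0$ elsewhere. We set $z_f:=\kappa^{-1}\lim(f-f_o)$ if $\kappa>0$, and $z_f:=0$ if $\kappa=0$.

In all cases $w_f\ge\underline w$ a.e. By monotone convergence,
$$\int_{\mathbb R}|w_f-w_g|^2dr=\mathcal R_\infty(f,g),\qquad|z_f-z_g|=|\zeta|.\tag{5.1}$$

**Lemma 5.2.** *With these conventions, $w_f\in L^2(\mathbb R)$ if $f$ is regular. Whenever $w_f\in L^2(\mathbb R)$, the point $\xi_f:=(w_f,z_f)$ satisfies*
$$\Phi(\xi_f)=f(0+),\qquad\Sigma_t\xi_f=\xi_{f(t+\cdot)}.\tag{5.2}$$
*If $\lambda\neq0$, then for every $f$*
$$\lim_{t\to\infty}e^{2\lambda t}f(t)=\tfrac\lambda2z_f^2.\tag{5.3}$$

*Proof.* **The case $\lambda\ne0$.** The function $e^{2\lambda t}f(t)$ is bounded on $[1,\infty)$, because $I_f(t)\le Ce^{-2\lambda t}$ there and $f(\infty)=0$ if $\lambda>0$. Its derivative $-e^{2\lambda t}D_f$ eventually has constant sign, and so it is integrable at infinity. Since $|D_f|$ is eventually monotone, for large $t$
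$$e^{2\lambda t}|D_f(t)|\le e^{2|\lambda|}\int_{t-1}^{t+1}e^{2\lambda a}|D_f(a)|\,da\longrightarrow0.$$
This proves (5.3), since $2\lambda f=I_f-D_f$. It follows that
$$f(0+)=\frac\lambda2z_f^2+\int_0^\infty e^{2\lambda t}D_f\,dt.$$
We have $\int_0^Te^{2\lambda t}dt=\mathsf E(T)+\frac\lambda2\mathsf E(T)^2$, so Fubini's theorem gives
$$\int_0^\infty e^{2\lambda t}(D_f)_+\,dt=\int_0^\infty\Big(w_f+\frac\lambda2w_f^2\Big)dr,\qquad\int_0^\infty e^{2\lambda t}(D_f)_-\,dt=-\frac\lambda2\int_{-\infty}^0w_f^2\,dr.$$
The second quantity is always finite, and the first is finite if $f$ is regular. On $r>0$ we have $w_f+\frac\lambda2w_f^2\ge\frac{|\lambda|}2w_f^2$, because $0\le w_f\le1/|\lambda|$ when $\lambda<0$. These formulas prove the integrability claim and the first identity in (5.2).

The second identity follows from (2.2), (3.1) and $s_{f(t+\cdot)}=e^{-\lambda t}s_f$. For $r<0$ and $\lambda<0$ one uses $w_f=e^{\lambda T_f}/\lambda$.

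**The case $\lambda=0$.** Compatibility gives $w_f\in L^2$ and $\lim(f-f_o)=\kappa z_f$. For $t>0$, therefore,
$$f(t)-f_o(t)=\kappa z_f+\int_t^\infty(I_f-I_{f_o})\,da=\kappa z_f+\int_{\kappa^2}^\infty\big[(T_f-t)_+-(T_{f_o}-t)_+\big]dr.$$
Let $t\downarrow0$. On the bounded interval $(\kappa^2,I_{f_o}(0+))$ the integrand is dominated by $|w_f|$. Beyond that interval $T_{f_o}=0$ and the convergence is monotone. Hence $f(0+)=\Phi(\xi_f)$.

Finally, on $(\kappa^2,\infty)$ we have
$$T_{f(t+\cdot)}-T_{f_o}=\max\{w_f-t,-T_{f_o}\}\in L^2,$$
and $f(a+t)-f(a)\to-\kappa^2t$ as $a\to\infty$. So $f(t+\cdot)$ is compatible with $f_o$, and its encoding is given by (3.1). ∎

### Proof of Theorem 5.1

**Part 1.** Let $\delta:=\lim_{t\to\infty}e^{\lambda t}\mathsf d(u_t,v_t)$. Theorem 4.1 gives
$$\mathcal R_\infty(f,g)+\delta^2\le\mathsf d^2(u_0,v_0).$$
It remains to prove compatibility and $|\zeta|\le\delta$. By (2.1),
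$$f(t)-g(t)\le\sqrt{I_f(t)}\,\mathsf d(u_t,v_t)-\tfrac\lambda2\mathsf d^2(u_t,v_t),\tag{5.4}$$
and the same holds with $f$ and $g$ exchanged.

If $\lambda=0$, this yields $|\lim(f-g)|\le s_f\delta$, which proves both claims.

If $\lambda>0$, it yields $f-g\to0$, so we may normalize both limits to zero. For every $\lambda\ne0$ we can now multiply (5.4) by $e^{2\lambda t}$ and use (5.3):
$$\tfrac\lambda2(z_f^2-z_g^2)\le|\lambda|z_f\delta-\tfrac\lambda2\delta^2 .$$
For $\lambda>0$ this reads $(z_f-\delta)^2\le z_g^2$. For $\lambda<0$ it reads $z_g^2\le(z_f+\delta)^2$. Together with the symmetric inequality, either one gives $|z_f-z_g|\le\delta$.

**Part 2.** Subtract a common constant to meet the normalizations, taking $f_o=g$ if $\lambda=0$. By (5.2), the solutions $\Sigma_t\xi_f$ and $\Sigma_t\xi_g$ have energies $f$ and $g$. By (5.1), their initial distance is $\Delta_\lambda(f,g)$.

**Part 3.** Fix a point $o$ of finite slope, and take it to be a minimizer if there is one. Put $c=0$ if $\lambda<0$, and $c=\phi(o)$ if $\lambda=0$. If $\lambda>0$, let $c$ be the common limit of the energies of all solutions. Define
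$$f_x(t):=\phi(\mathsf S_tx)-c,\qquad\Pi x:=\xi_{f_x}.$$
The curve $f_o$ is regular, so $\Pi o\in H$. By part 1 and (5.1), $\Pi$ takes values in $H$ and is 1-Lipschitz. The first two identities are (5.2). The third follows because, by Theorem 2.1, both $|\partial\phi|^2(x)$ and $|\partial\Phi|^2(\Pi x)$ equal $I_{f_x}(0+)$. ∎

## 6 Discrete-approximation error estimates for the slope

In this section $\lambda=0$. For a step $\tau>0$ and a sequence $U^n\in\mathrm{Dom}(\phi)$, write
$$I_n=|\partial\phi|^2(U^n),\qquad\delta_n=\frac{\mathsf d(U^{n-1},U^n)}\tau,\qquad p_n=\frac{\phi(U^{n-1})-\phi(U^n)}\tau .$$
Let $\overline U_\tau(t)=U^n$ on $((n-1)\tau,n\tau]$.

By [M, MS1], the $\eta$-Ekeland sequences of a geodesically convex functional satisfy
$$\vartheta^2I_n\le\delta_n^2,\qquad\vartheta\delta_n^2\le p_n,\qquad\text{where }\vartheta:=1-\eta\tau/2.\tag{6.1}$$
Exact Minimizing Movements correspond to $\eta=0$. A stronger property is the *discrete EVI*
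$$\frac{\mathsf d^2(U^n,y)-\mathsf d^2(U^{n-1},y)+\mathsf d^2(U^n,U^{n-1})}{2\tau}\le\phi(y)-\phi(U^n)\qquad\forall y\in X.\tag{6.2}$$
Exact Minimizing Movements satisfy (6.2) for convex functionals on Hilbert and $\mathrm{CAT}(0)$ spaces, and for functionals on $\mathscr P_2(\mathbb R^d)$ that are convex along generalized geodesics [AGS, Chapters 4 and 9].

**Theorem 6.1.** *Let $\phi$ have a $0$-gradient flow $\mathsf S$. Let $U^0=u_0$ with $L:=|\partial\phi|(u_0)<\infty$, and put*
$$\mathcal E(T):=\int_0^T\Big||\partial\phi|^2(\overline U_\tau(t))-|\partial\phi|^2(\mathsf S_tu_0)\Big|\,dt .$$

1. *If (6.1) holds with $0\le\eta\tau\le1$, then for $T=N\tau$, $N\in\mathbb N$,*
$$\mathcal E(T)\le5(1+2\eta T)e^{4\eta T}L^2\sqrt{T\tau}.$$
2. *If (6.2) holds, then $\mathcal E(\infty)\le2L^2\tau$. This order is optimal.*

*Proof.* **Part 1.** By (2.1), $p_n\le\sqrt{I_{n-1}}\,\delta_n$. With (6.1) this gives $\vartheta^4I_n\le I_{n-1}$. Since $\vartheta^{-1}\le e^{\eta\tau}$, we get $I_n\le M^2:=e^{4\eta T}L^2$ for $n\le N$.

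Each of $\vartheta^4$, $\vartheta^3$ and $(2\vartheta-1)\vartheta^2$ is at least $1-2\eta\tau$. In particular,
$$b_n:=I_{n-1}-(1-2\eta\tau)I_n\ge0,\qquad\sum_{n=1}^Nb_n\le B:=(1+2\eta T)M^2 .$$

We estimate the one-step error $e_n:=\mathsf d(\mathsf S_\tau U^{n-1},U^n)$ as in [MS1]. Integrate the EVI with test point $U^n$, and use $\phi(\mathsf S_aU^{n-1})\ge\phi(U^{n-1})-aI_{n-1}$. This gives
$$e_n^2\le\tau^2(\delta_n^2-2p_n+I_{n-1})\le\tau^2b_n,\qquad\text{hence}\qquad\sum_{n=1}^Ne_n\le\sqrt{BT\tau}.$$

Let $J(t):=|\partial\phi|^2(\mathsf S_{t-(n-1)\tau}U^{n-1})$ on $[(n-1)\tau,n\tau)$. Then
$$J(t)-|\partial\phi|^2(\mathsf S_tu_0)=\sum_{1\le k\le t/\tau}\Big[|\partial\phi|^2(\mathsf S_{t-k\tau}U^k)-|\partial\phi|^2(\mathsf S_{t-k\tau}\mathsf S_\tau U^{k-1})\Big].$$
Applying (4.5) with $p=2$ to each term, we obtain
$$\int_0^T\big|J(t)-|\partial\phi|^2(\mathsf S_tu_0)\big|\,dt\le M\sum_{n=1}^Ne_n.$$

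On the $n$-th interval $J\le I_{n-1}$. The energy identity and (2.1) give
$$\begin{aligned}\int_{(n-1)\tau}^{n\tau}(I_{n-1}-J)\,dt&=\tau I_{n-1}-\phi(U^{n-1})+\phi(\mathsf S_\tau U^{n-1})\\&\le\tau(I_{n-1}-p_n)+Me_n\le\tau b_n+Me_n.\end{aligned}$$
Finally, $|I_n-I_{n-1}|\le b_n+2\eta\tau M^2$, so $\tau\sum_{n=1}^N|I_n-I_{n-1}|\le2\tau B$. Adding the three contributions,
$$\mathcal E(T)\le2M\sqrt{BT\tau}+3\tau B\le5B\sqrt{T\tau}.$$

**Part 2.** By (6.2), $U^n$ minimizes $\phi+\mathsf d^2(U^{n-1},\cdot)/(2\tau)$, so $I_n\le\delta_n^2$ [AGS, Lemma 3.1.3]. Taking $y=U^{n-1}$ gives $\delta_n^2\le p_n$. Since $p_n\le\sqrt{I_{n-1}}\,\delta_n$, we conclude that
$$I_n\le\delta_n^2\le p_n\le I_{n-1}.\tag{6.3}$$
The piecewise affine function $f$ with $f(n\tau)=\phi(U^n)$ is therefore a regular $0$-energy curve.

Let $g(b)=\phi(\mathsf S_bu_0)$. Let $Q(\cdot,b)$ be the piecewise affine function with $Q(n\tau,b)=\mathsf d^2(U^n,\mathsf S_bu_0)$, as in [AGS, Chapter 4]. A convex combination of two EVIs gives $\partial_bQ\le2(f(a)-g(b))$. On the $n$-th interval, (6.2) gives
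$$\partial_aQ\le2(g(b)-f(a))+\alpha(a),\qquad\alpha(a):=2\big(f(a)-\phi(U^n)\big)-\tau\delta_n^2 .$$
The integral of $\alpha$ over that interval is $\tau^2(p_n-\delta_n^2)\le\tau^2(I_{n-1}-I_n)$.

Lemma 4.2 now yields $\mathcal R_{N\tau}(f,g)\le\tau^2L^2$ for every $N$. By (2.4),
$$\int_0^\infty|I_f-I_g|\,dt\le\tau L^2.$$
On the $n$-th interval $I_f=p_n$. By (6.3), replacing $p_n$ with $I_n$ costs at most $\tau\sum_n(p_n-I_n)\le\tau L^2$.

For optimality take $\phi(x)=x^2/2$ on $\mathbb R$ and $u_0=1$. The exact and discrete squared slopes have integrals $1/2$ and $1/(2+\tau)$. Hence $\mathcal E(\infty)\ge\tau/(4+2\tau)$. ∎

## 7 The stability problem: a rate for the slopes

In [MS2, Corollary 4.4], the slopes are shown to converge along convergent flows. Under the stronger hypothesis that the functionals are uniformly close, Lemma 4.2 gives the optimal rate.

**Theorem 7.1.** *Let $\phi,\psi$ be proper and l.s.c., with $\phi-\varepsilon\le\psi\le\phi+\varepsilon$. Let $u$ solve $\mathrm{EVI}_0(X,\mathsf d,\phi)$ and let $v$ solve $\mathrm{EVI}_0(X,\mathsf d,\psi)$. Then for all $L,T>0$*
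$$\int_0^T\Big||\partial\phi|^2(u_t)\wedge L^2-|\partial\psi|^2(v_t)\wedge L^2\Big|\,dt\le L\sqrt{\mathsf d^2(u_0,v_0)+4\varepsilon T}.$$
*The exponent $1/2$ of $\varepsilon$ cannot be improved.*

*Proof.* Repeat the proof of (4.1) with $f=\phi\circ u$, $g=\psi\circ v$ and $\alpha=\beta=2\varepsilon$. This gives $\mathcal R_T(f,g)\le\mathsf d^2(u_0,v_0)+4\varepsilon T$, and (2.4) concludes.

For optimality take $X=[0,1]$, $\phi(x)=x^2/2$ and $u_0=v_0=L=T=1$. Let $\psi$ be the piecewise affine interpolant of $\phi$ at the points $k/m$, so that $\varepsilon=1/(8m^2)$. The function $|\partial\psi|^2$ takes at most $m+1$ values. The function $|\partial\phi|^2(u_t)=e^{-2t}$ is at distance at least $(2e^2(m+1))^{-1}$ from all of them on at least half of $[0,1]$. So the integral is bounded below by a constant multiple of $\sqrt\varepsilon$. ∎

## 8 An application to RCD spaces

On an $\mathrm{RCD}(K,\infty)$ space $(Y,\mathsf d,\mathfrak m)$, the heat flow $\mu_t$ is the $K$-gradient flow of $\mathrm{Ent}(\cdot|\mathfrak m)$ in $(\mathscr P_2(Y),W_2)$. The squared slope of the entropy is the Fisher information $\mathsf F$ [AGS2, AGMR].

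**Corollary 8.1.** *Let $\mu,\nu\in\mathscr P_2(Y)$ have finite entropy and finite Fisher information.*

1. *If $K=0$, then*
$$\int_0^\infty\big(\mathsf F(\mu_t)-\mathsf F(\nu_t)\big)_+dt\le\sqrt{\mathsf F(\mu)}\;W_2(\mu,\nu),\tag{8.1}$$
$$\int_0^\infty\big|\mathsf F(\mu_t)-\mathsf F(\nu_t)\big|\,dt\le\sqrt{\max\{\mathsf F(\mu),\mathsf F(\nu)\}}\;W_2(\mu,\nu).\tag{8.2}$$
*The constant $1$ in both inequalities is optimal on every $\mathbb R^n$.*
2. *If $K>0$ and $\mathfrak m$ is a probability measure, the log-Sobolev deficit $\mathsf D=\mathsf F-2K\,\mathrm{Ent}$ satisfies*
$$\int_0^\infty e^{Kt}\big|\mathsf D(\mu_t)-\mathsf D(\nu_t)\big|\,dt\le\sqrt{\max\{\mathsf D(\mu),\mathsf D(\nu)\}}\;W_2(\mu,\nu).$$

*Proof.* In both cases $\mathsf D$ is nonnegative and nonincreasing along the flow. Apply (4.4) with $\Theta(r)=r_+\wedge L^2$, where $L$ is the coefficient of $W_2$ in the inequality to be proved. For (8.1), note that $(a-b)_+\le|\Theta(a)-\Theta(b)|$ whenever $0\le a\le L^2$ and $b\ge0$.

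For optimality, let $\mu,\nu$ be centered Gaussians on $\mathbb R^n$ with covariances $\mathrm{Id}$ and $\sigma^2\mathrm{Id}$, where $\sigma>1$. Then
$$\mathsf F(\mu_t)=\frac n{1+2t},\qquad\mathsf F(\nu_t)=\frac n{\sigma^2+2t},\qquad W_2(\mu,\nu)=\sqrt n\,(\sigma-1).$$
Both (8.1) and (8.2) become $n\log\sigma\le n(\sigma-1)$, and the ratio of the two sides tends to $1$ as $\sigma\downarrow1$. ∎

If $\mathfrak m\in\mathscr P_2(Y)$, both entropies tend to zero along the flow. Dropping the positive part in (8.1) then leaves
$$\mathrm{Ent}(\mu|\mathfrak m)-\mathrm{Ent}(\nu|\mathfrak m)\le\sqrt{\mathsf F(\mu)}\,W_2(\mu,\nu),$$
which is the HWI inequality of Otto and Villani [OV]. Inequality (8.1) shows that the same right-hand side bounds the total decrease of the entropy gap along the flow, however often the two Fisher informations cross.
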